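# A FIRST ORDER PROOF OF THE SPECTRAL REPRESENTATION OF ϕ-DIVERGENCES

Claude

*Autonomous unpublished manuscript*

For every convex function $\phi:(0,\infty)\to\mathbb R$ and any two distributions, the ϕ-divergence equals $\phi(1)$ plus a mixture of the statistical informations of binary Bayes testing problems. We give a short proof of this known theorem, with no assumption of smoothness, absolute continuity or finiteness. The proof needs neither a second order Taylor formula nor a decomposition of ϕ into elementary convex functions. The fundamental theorem of calculus and one application of Tonelli's theorem give a representation whose kernel does not depend on ϕ. The kernel is then read off by inserting a function with a single kink.

*Keywords:* divergences, spectral representation, statistical information, Bayes error

*Classification:* 62B10, 62B15

## 1. INTRODUCTION

Csiszár [2] and Ali and Silvey [1] associated with each convex $\phi:(0,\infty)\to\mathbb R$ the divergence

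$$D_\phi(P,Q)=\int q\,\phi\Big(\frac pq\Big)\,\mathrm d\mu$$

of two distributions $P,Q$ with $\mu$-densities $p,q$. The choices $\phi(t)=t\ln t$ and $\phi(t)=|t-1|$ give the Kullback–Leibler divergence and the variational distance $\|P-Q\|=\int|p-q|\,\mathrm d\mu$. All these functionals are tied to hypothesis testing by the *spectral representation*

$$D_\phi(P,Q)-\phi(1)=\int_{(0,1)}B_\pi(P,Q)\,\gamma_\phi(\mathrm d\pi).$$

Here $B_\pi(P,Q)$ is the amount by which an observation lowers the Bayes error under the prior $(\pi,1-\pi)$, and the measure $\gamma_\phi$ depends on ϕ alone.

Under smoothness conditions the formula is due to Österreicher and Feldman [15], Gutenbrunner [7], and Österreicher and Vajda [16]. Liese and Vajda [11], [12] obtained it for all convex functions. Liese [10, Theorem 2.3] shortened their proof and made the formula the basis of a treatment of sufficiency, Bayes sufficiency and deficiency. Related versions are found in Reid and Williamson [17] and, in terms of hockey stick divergences, in Sason and Verdú [20], Hirche and Tomamichel [9], and Hiai, Mosonyi and Tomamichel [8].

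The most direct proofs of the general case known to us are those of [10] and [8], and they follow the same plan. A second order Taylor formula with a Stieltjes remainder is proved on each side of the expansion point. This exhibits ϕ as a mixture of piecewise linear functions. The mixture formula is then extended to the cases $p=0$ and $q=0$, and finally it is integrated over the sample space.

The purpose of this paper is to show that the Taylor formula, the mixture formula and its two extensions can all be omitted. We express the divergence through increments of the first derivative of ϕ. Each increment is the curvature measure of an interval, so the divergence is an integral with respect to that measure. The integrand need not be calculated, because the same identity, applied to a function with one kink, identifies it.

Section 2 contains this proof of Theorem 2.3 of [10], in its full generality. Section 3 recalls how the information processing theorem and a deficiency bound follow. The statements are known, and only the proof in Section 2 is offered as new.

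## 2. SPECTRAL REPRESENTATION FROM THE FIRST DERIVATIVE

Let $\phi:(0,\infty)\to\mathbb R$ be convex and let $\phi'$ denote its right derivative. We use the following textbook facts, see Roberts and Varberg [18]: $\phi'$ is finite, nondecreasing and right continuous, and $\phi(t)-\phi(s)=\int_s^t\phi'(\tau)\,\mathrm d\tau$ for $s,t>0$. Put $\phi'(\infty)=\lim_{t\to\infty}\phi'(t)$.

The *curvature measure* $\rho_\phi$ is the σ-finite measure on $(0,\infty)$ with

$$\rho_\phi((s,t])=\phi'(t)-\phi'(s),\qquad 0<s<t\le\infty,\tag{2.1}$$

where $(s,\infty]$ is read as $(s,\infty)$. As in [10], the weight measure $\gamma_\phi$ on $(0,1)$ is the image of $(1+t)\rho_\phi(\mathrm dt)$ under $t\mapsto1/(1+t)$. That is, for measurable $g\ge0$,

$$\int_{(0,1)} g(\pi)\,\gamma_\phi(\mathrm d\pi)=\int_{(0,\infty)}(1+t)\,g\Big(\frac1{1+t}\Big)\rho_\phi(\mathrm dt).\tag{2.2}$$

If exactly one of the numbers $p,q\ge 0$ is zero, then $q\phi(p/q)$ stands, as usual, for its limit as that variable decreases to zero. It thus equals $q\lim_{t\downarrow0}\phi(t)$ for $p=0$ and $p\lim_{t\to\infty}\phi(t)/t$ for $q=0$. For $p=q=0$ it is zero. With $0/0=1$ and $p/0=\infty$ for $p>0$, we have

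$$q\phi\Big(\frac pq\Big)-q\phi(1)=(p-q)\int_0^1\phi'\Big(1-u+u\frac pq\Big)\,\mathrm du,\qquad p,q\ge0.\tag{2.3}$$

Indeed, for $p,q>0$ this is the fundamental theorem of calculus, and for $p=q=0$ both sides vanish. As $p\downarrow0$ the integrand decreases to $\phi'(1-u)$, and as $q\downarrow0$ it increases to $\phi'(\infty)$. In both cases it starts from the constant $\phi'(1)$ at $p=q$. Monotone convergence therefore gives the other two cases, and shows that the limits above exist in $(-\infty,\infty]$.

Now let $P,Q$ be distributions on $(\mathcal X,\mathfrak A)$ with densities $p,q:\mathcal X\to[0,\infty)$ relative to a σ-finite measure $\mu$.

**Definition 2.1.** The *ϕ-divergence* and, for $0<\pi<1$, the *statistical information* of De Groot [4] are

$$D_\phi(P,Q)=\int q\phi\Big(\frac pq\Big)\mathrm d\mu,\qquad B_\pi(P,Q)=\pi\wedge(1-\pi)-\int(\pi p)\wedge((1-\pi)q)\,\mathrm d\mu .$$

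With our conventions the first integral is the three-term expression in [10, Definition 2.2]. The proof below also shows that it exists in $(-\infty,\infty]$.

**Theorem 2.2.** For every convex $\phi:(0,\infty)\to\mathbb R$ and all distributions $P,Q$ on $(\mathcal X,\mathfrak A)$,

$$D_\phi(P,Q)-\phi(1)=\int_{(0,1)}B_\pi(P,Q)\,\gamma_\phi(\mathrm d\pi),\tag{2.4}$$

where the value $\infty$ is admitted.

**Corollary 2.3.** If, in addition, ϕ has a continuous second derivative, then

$$D_\phi(P,Q)-\phi(1)=\int_0^1B_\pi(P,Q)\,\phi''\Big(\frac{1-\pi}\pi\Big)\frac{\mathrm d\pi}{\pi^3}.$$

P r o o f . On $\mathcal X\times(0,1)$ define a function $S$ with values in $(0,\infty]$ and a finite measure $\lambda$ by

$$S(x,u)=1-u+u\,\frac{p(x)}{q(x)},\qquad\lambda(\mathrm dx,\mathrm du)=|p(x)-q(x)|\,\mu(\mathrm dx)\,\mathrm du .$$

Since $S-1$ has the sign of $p-q$, formulas (2.3) and (2.1) give

$$q\phi\Big(\frac pq\Big)=q\phi(1)+(p-q)\phi'(1)+|p-q|\int_0^1\rho_\phi\big((S\wedge1,S\vee1]\big)\,\mathrm du .$$

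The first two terms on the right have $\mu$-integrals $\phi(1)$ and $0$, and the third is nonnegative. Hence Tonelli's theorem yields

$$D_\phi(P,Q)-\phi(1)=\int_{(0,\infty)}k(t)\,\rho_\phi(\mathrm dt),\qquad k(t):=\lambda(S\wedge1<t\le S\vee1).\tag{2.5}$$

The function $k$ does not depend on ϕ. To find it, fix $t>0$, put $\pi=1/(1+t)$, and apply (2.5) to the convex function $s\mapsto-\big((\pi s)\wedge(1-\pi)\big)$. For this function the integrand of the divergence is $-\big((\pi p)\wedge((1-\pi)q)\big)$, so the left side of (2.5) is $B_\pi(P,Q)$. Its slope jumps from $-\pi$ to $0$ at $s=t$, so its curvature measure is the mass $\pi$ at $t$, and the right side is $\pi k(t)$. Thus

$$k(t)=(1+t)\,B_{1/(1+t)}(P,Q),$$

and by (2.2) the identity (2.5) is (2.4).

For the Corollary, insert $\rho_\phi(\mathrm dt)=\phi''(t)\,\mathrm dt$ in (2.5) and substitute $t=(1-\pi)/\pi$. □

The earlier proofs interchange integrals at two stages. The first produces the Taylor remainder, by partial integration in [10, (2.4)] and by Fubini's theorem in [8, Lemma III.5], and it is carried out separately on the two sides of the expansion point. The second comes with the integration over $\mathcal X$. Between them stands an auxiliary result, [10, Theorem 2.1] or [8, Lemma III.8], which supplies the mixture formula with its boundary cases. (The version in [8] also allows an arbitrary expansion point.)

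The proof above has one interchange and no such auxiliary result. It keeps from the earlier arguments the subtraction of the slope $\phi'(1)$. It passes to the boundary only in the first order identity (2.3), before the curvature measure enters. Evaluating the integral over $u$ would bring back the Taylor remainder and its case distinctions, and the saving is that this evaluation is never needed.

**Remark 2.4.** The ingredients have precedents. Formulas for divergences that involve only the first derivative were given for $P\ll Q$ by Sason [19, Theorem 1] and by Liu, Hirche and Cheng [13]; see also [8, Section III.D]. In [13, Theorem 3.1] such a formula is linked to the hockey stick representation, for twice differentiable ϕ, by differentiating the hockey stick divergence in its parameter. Averaging the fundamental theorem of calculus over a random interval is the idea of Massey and Whitt [14]. For $P\ll Q$ and $P\ne Q$, the law of $S-1$ under $\lambda/\|P-Q\|$ is the sign-biased transform of the $Q$-law of $\mathrm dP/\mathrm dQ-1$, see Goldstein and Reinert [6] and Döbler [5]. Finding a kernel by inserting a function with one kink is the device of Peano's kernel theorem, see Davis [3].

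**Example 2.5.** For $\phi(t)=|t-1|$ the measure $\gamma_\phi$ is the mass $4$ at $\pi=1/2$, so that $\|P-Q\|=4B_{1/2}(P,Q)$. For $\phi(t)=t\ln t$, Corollary 2.3 gives

$$D_\phi(P,Q)=\int_0^1\frac{B_\pi(P,Q)}{\pi^2(1-\pi)}\,\mathrm d\pi .$$

If $P$ and $Q$ are mutually singular, then $k(t)=t\wedge1$. For every convex ϕ, formula (2.5) then reads

$$\lim_{t\downarrow0}\phi(t)+\lim_{t\to\infty}\frac{\phi(t)}t-\phi(1)=\int_{(0,\infty)}(t\wedge1)\,\rho_\phi(\mathrm dt).$$

## 3. ϕ-DIVERGENCES, RANDOMIZATION, AND DEFICIENCY

Consider binary models $\mathcal M=(\mathcal X,\mathfrak A,\{P_1,P_2\})$ and $\mathcal N=(\mathcal Y,\mathfrak B,\{Q_1,Q_2\})$. For a stochastic kernel $K$ from $\mathcal X$ to $\mathcal Y$ write $KP_i=\int K(\cdot|x)P_i(\mathrm dx)$. LeCam's deficiency is

$$\delta(\mathcal M,\mathcal N)=\inf_K\max_{i=1,2}\|Q_i-KP_i\| .$$

It vanishes, in particular, when $Q_i=KP_i$, $i=1,2$, for some $K$. In that case the inequality below is the information processing theorem of Csiszár [2].

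**Theorem 3.1.** For every convex $\phi:(0,\infty)\to\mathbb R$, with the convention $0\cdot\infty=0$,

$$D_\phi(Q_1,Q_2)\le D_\phi(P_1,P_2)+\tfrac12\,\delta(\mathcal M,\mathcal N)\,\gamma_\phi((0,1)).\tag{3.1}$$

Suppose that $\delta(\mathcal M,\mathcal N)=0$ and that $D_\phi(Q_1,Q_2)=D_\phi(P_1,P_2)<\infty$ for one strictly convex ϕ. Then $B_\pi(Q_1,Q_2)=B_\pi(P_1,P_2)$ for $0<\pi<1$, and the divergences of the two models agree for every convex function.

P r o o f . Pointwise minimization shows that $\pi\wedge(1-\pi)-B_\pi(P_1,P_2)$ is the minimum of the Bayes error

$$\pi\int\varphi\,\mathrm dP_1+(1-\pi)\int(1-\varphi)\,\mathrm dP_2$$

over all tests $\varphi:\mathcal X\to[0,1]$, and likewise for $\mathcal N$. A test $\psi$ for $\mathcal N$ and a kernel $K$ define the test $\varphi(x)=\int\psi(y)K(\mathrm dy|x)$ for $\mathcal M$. Since $|\psi-\frac12|\le\frac12$, the Bayes errors of $\varphi$ and $\psi$ differ by at most $\frac12\max_i\|Q_i-KP_i\|$. Optimizing over $\psi$ and $K$ gives

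$$B_\pi(Q_1,Q_2)\le B_\pi(P_1,P_2)+\tfrac12\,\delta(\mathcal M,\mathcal N),$$

and (3.1) follows from Theorem 2.2.

Under the additional assumptions, $B_\pi(P_1,P_2)-B_\pi(Q_1,Q_2)$ is a nonnegative continuous function of $\pi$ whose $\gamma_\phi$-integral is zero. As $\phi'$ is strictly increasing, $\gamma_\phi$ gives positive mass to every nonempty open subinterval of $(0,1)$. So this function vanishes identically, and Theorem 2.2 yields the last assertion. □

This way of deducing such results from the spectral representation is that of Liese and Vajda [11], [12] and Liese [10]. We refer to [10] for the resulting characterizations of sufficiency and Bayes sufficiency, which are not reproved here.
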